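# THE COST OF UNKNOWN COEFFICIENT FUNCTIONS FOR INFERENCE ON IRREGULAR VARIANCES IN TIME-VARYING AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandler and Polonik (2017) showed that estimating the coefficient functions of a time-varying autoregression has no asymptotic effect on a particular test of homoscedasticity. We ask when this extends to all procedures at once. In our setting the coefficient functions are stable and Hölder smooth of order $s$, and the innovation variances form an arbitrary sequence between two positive constants. The error density is positive and has all moments, and its logarithm has a bounded continuous second derivative. For symmetric errors and $s>1/2$, the squared residuals of a randomized least squares fit have the joint law of the squared innovations up to $O(n^{(1-2s)/(4s+2)})$ in total variation. No transformation of the data has a smaller worst-case order, and for $s<1/2$ the best worst-case distance tends to one. For an asymmetric real analytic error density, the best worst-case distance to the signed innovations tends to one for every $s$. It stays away from zero even when the coefficients are constant.

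**Keywords:** Hellinger distance; Le Cam deficiency; lower bounds; non-stationary processes; residuals; tests of homoscedasticity.

## 1. INTRODUCTION

Let $Y=(Y_1,\dots,Y_n)$ be generated by the time-varying autoregressive (AR) model

$$Y_t=\boldsymbol\theta\left(\tfrac tn\right)'\mathbf Y_{t-1}+\eta_t,\qquad \eta_t=\sigma_t\epsilon_t,\qquad t=1,\dots,n. \tag{1}$$

Here $\mathbf Y_{t-1}=(Y_{t-1},\dots,Y_{t-p})'$, the order $p\ge1$ is fixed, and $\mathbf Y_0=0$. The errors $\epsilon_t$ are i.i.d. with density $f$. Time is rescaled as in Dahlhaus (1997). We are interested in $\sigma=(\sigma_1,\dots,\sigma_n)$, and the function $\boldsymbol\theta$ is a nuisance parameter.

Chandler and Polonik (2017) proved that the sequential empirical distribution functions of the residuals and of the innovations differ by $o_P(n^{-1/2})$. They assume a variance function of bounded variation, together with rate and entropy conditions on the estimator of $\boldsymbol\theta$. They deduce that a test of homoscedasticity based on the positions of the large squared residuals behaves as if $\boldsymbol\theta$ were known.

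For constant coefficients, results of this type go back to Boldin (1982); see also Koul (2002). Other work treats change-point statistics (Selk and Neumeyer, 2013), the Bickel–Rosenblatt statistic (Lagnoux *et al.*, 2019) and empirical processes of non-smooth functions under local stationarity (Phandoidaen and Richter, 2021). Each of these results concerns a specified statistic or class of functions.

The furthest possible extension would cover every statistic and every alternative. Write $\mathrm{TV}$ for the total variation distance between the laws of two random vectors, and put $\eta=(\eta_1,\dots,\eta_n)$. For a class $\Theta$ of coefficient functions, define

$$D_n(\Theta)=\inf_X\ \sup_{\boldsymbol\theta\in\Theta,\ \sigma\in[\sigma_*,\sigma^*]^n}\mathrm{TV}(X,\eta). \tag{2}$$

The infimum runs over all possibly randomized functions $X$ of $Y$ with values in $\mathbb R^n$. They may depend on $f$, but not on $(\boldsymbol\theta,\sigma)$. Thus $D_n$ is the deficiency (Le Cam, 1964) of the observations with respect to the innovations. It tends to zero exactly when some notion of residual can stand in for the innovations in all procedures simultaneously.

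Let $\Theta_s$ be a Hölder class of stable coefficient functions, and put

$$\tau_n=n^{(1-2s)/(4s+2)}.$$

Under the smoothness and moment conditions on $f$ in Assumption (i) below, we prove that

$$D_n(\Theta_s)\asymp\min(1,\tau_n)\qquad\text{if $f$ is symmetric}, \tag{3}$$

$$D_n(\Theta_s)\to1\qquad\text{if $s<1/2$, or if $f$ is real analytic and not symmetric}. \tag{4}$$

The upper bound in (3) is attained by a blockwise least squares fit that does not use $f$. For symmetric errors it transfers the level and power of every test based on squared innovations, as soon as $s>1/2$. For comparison, a Hölder ball meets the entropy condition of Chandler and Polonik only when $s>1$. By (4), the zero mean of the errors, which drives their result, does not suffice for the extension to all procedures.

Existing comparisons of experiments for these processes approximate the observations by a regression or white noise model; see Grama and Neumann (2006) and Butucea *et al.* (2024). We are not aware of earlier bounds on (2). The closest lower bounds we know are those of Axelrod *et al.* (2022) for sample amplification. There, a relative loss of information becomes visible in a $d$-dimensional product model once it reaches the order $d^{-1/2}$. In (3) the dimension is $n$, and the relative loss caused by $\boldsymbol\theta$ is $n^{-2s/(2s+1)}$. The obstruction for asymmetric errors has a different source, since it is already present when a single constant is unknown.

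Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 applies both to tests of homoscedasticity. All proofs are in Section 5.

*Remark on notation.* We write $|\cdot|$ for Euclidean and $\ell^2$ norms and $\|\cdot\|_q$ for $L_q$ norms. The square of a vector is taken coordinatewise. The constants $c,C>0$ may change from line to line, and never depend on $n$, $\boldsymbol\theta$ or $\sigma$.

## 2. SQUARED RESIDUALS UNDER SYMMETRIC ERRORS

**Assumptions.**

(i) The density $f$ is positive and twice continuously differentiable, and $\psi=-f'/f$ has a bounded derivative. The errors have mean zero, variance one and finite moments of all orders.

(ii) $\sigma\in[\sigma_*,\sigma^*]^n$, where $0<\sigma_*<\sigma^*<\infty$ are fixed.

(iii) $\boldsymbol\theta\in\Theta_s$. To define this class, fix $s,L>0$ and $\rho\in(0,1)$, and let $\ell=\lceil s\rceil-1$. Then $\Theta_s$ consists of the functions $\boldsymbol\theta:[0,1]\to\mathbb R^p$ whose derivatives of orders $1,\dots,\ell$ are bounded by $L$, and which satisfy, for all $u,u'\in[0,1]$,

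$$|\boldsymbol\theta^{(\ell)}(u)-\boldsymbol\theta^{(\ell)}(u')|\le L|u-u'|^{s-\ell},\qquad 1-\sum_{k=1}^p\theta_k(u)z^k\ne0\quad\text{for }|z|<1/\rho .$$

Assumption (i) covers the normal, logistic and skew-normal laws and finite normal mixtures, after centring and scaling.

Our first result is an inequality for a general fit. In it, $\beta$ stands for the vector of all estimated quantities, scaled so that their standard errors are of order one.

**Theorem 1.** *Assume (i) and (ii), and let $f$ be symmetric. Let $\beta=\beta(\eta)\in\mathbb R^N$ and $V=\beta+U$, where $U\sim\mathcal N(0,I_N)$ is independent of $\eta$. Let $R_t=\eta_t+d_t$, where $d_t$ is a measurable function of $(\eta_1,\dots,\eta_{t-1},V)$. For each $t$ write*

$$\beta=a_t+b_t\eta_t+r_t,$$

*where $a_t$ and $b_t$ are measurable functions of $(\eta_j)_{j\ne t}$. Then*

$$\mathrm{TV}(R^2,\eta^2)\le C\Big(\sum_{t=1}^n\mathrm E\big[d_t^4+|b_t|^4+|r_t|^2\big]\Big)^{1/2}, \tag{5}$$

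*where $C$ depends only on $\sup|\psi'|$, $\mathrm E\epsilon_1^4$, $\sigma_*$ and $\sigma^*$.*

No entropy condition appears in (5). Its place is taken by the influence of single innovations on the fit, and the linear part of that influence enters only through its fourth power.

We now specify an estimator. Put $m_n=\lceil n^{2s/(2s+1)}\rceil$ and choose a positive integer $m\le m_n$. Divide $\{1,\dots,n\}$ into $\lfloor n/m\rfloor$ blocks $B_k=\{t_{k-1}+1,\dots,t_k\}$ with lengths between $m$ and $2m$. For $t\in B_k$ let

$$u_t=(t-t_{k-1})/m,\qquad x_t=(1,u_t,\dots,u_t^\ell)'\otimes\mathbf Y_{t-1},$$

and define

$$\widehat\vartheta_k=\Big(I+\sum_{j\in B_k}x_jx_j'\Big)^{-1}\sum_{j\in B_k}x_jY_j,\qquad \widehat\eta_t=Y_t-\big(\widehat\vartheta_k+m^{-1/2}U_k\big)'x_t. \tag{6}$$

The $U_k$ are independent standard normal vectors, independent of the data. The added noise has the same order as the estimation error.

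**Theorem 2.** *Assume (i), and let $f$ be symmetric. Uniformly under (ii) and (iii), and in $m\le m_n$, the residuals (6) satisfy*

$$\mathrm{TV}(\widehat\eta^{\,2},\eta^2)\le C\sqrt n/m .$$

*For $m=m_n$ the bound is at most $C\tau_n$, and consequently $D_n(\Theta_s)\le C\tau_n$.*

**Remarks.**

(a) Convergence does not require knowledge of $s$. With $\ell=0$ and $m=\lceil\sqrt n\log n\rceil$, the distance is $O(1/\log n)$ for every $s>1/2$.

(b) Theorem 2 compares laws. The expansion of Chandler and Polonik compares two statistics on the same sample path, and needs neither symmetry nor a second derivative of $f$. Neither result implies the other.

## 3. LOWER BOUNDS

The first lower bound does not depend on whether $f$ is symmetric. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume (i), and let $s>0$. There are $c,C>0$ such that, for all large $n$,*

$$D_n(\Theta_s)\ge2\Phi(c\tau_n)-1-Cn^{-1/2}.$$

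The second lower bound applies when an innovation admits no sufficient reduction for its scale.

**Further assumption.**

(iv) For $x\ne x'$, the ratio $f(x/\sigma)/f(x'/\sigma)$ is not constant in $\sigma\in[\sigma_*,\sigma^*]$.

Let $\Theta_s^{(J)}$ be the set of those $\boldsymbol\theta\in\Theta_s$ whose components are polynomials of degree less than $J$. The case $J=1$ is that of constant coefficients.

**Theorem 4.** *Assume (i) and (iv). There is a $\kappa>0$, depending only on $f$, $\sigma_*$ and $\sigma^*$, such that for all $J\ge1$ and $s>0$,*

$$\liminf_{n\to\infty}D_n\big(\Theta_s^{(J)}\big)\ge\sup_{y>0}\Big[P(\chi_J^2\le y)-P\big((1+\kappa)\chi^2_J\le y\big)\Big]>0. \tag{7}$$

*In particular, $D_n(\Theta_s)\to1$ for every $s>0$.*

*Discussion of Assumption (iv).* Symmetric densities violate (iv), and every other real analytic density satisfies it. Indeed, suppose that $x\neq x'$ and $f(xu)=cf(x'u)$ on an interval of $u$. By analyticity this holds for all real $u$, and $u=0$ gives $c=1$. If $|x|\ne|x'|$, then $f(y)=f(\lambda y)$ for all $y$ and some $|\lambda|<1$, so $f$ would be constant. Hence $x'=-x$, and $f$ is symmetric.

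Since $\sqrt n\,\tau_n\to\infty$, Theorems 2–4 give the following.

**Corollary 1.** *Under (i), statements (3) and (4) hold. If $f$ is also real analytic, then $D_n(\Theta_s)\to0$ if and only if $f$ is symmetric and $s>1/2$.*

**Remarks.**

(a) Both lower bounds hold with $f$ known, and with $\sigma^*/\sigma_*$ arbitrarily close to one. Both use irregular variance sequences. We claim no lower bound for variance functions with a fixed bound on their total variation.

(b) For symmetric $f$, reproducing $\eta$ and reproducing $\eta^2$ are equivalent, because signs can be attached at random. So Theorem 3 shows that the rate $\tau_n$ in Theorem 2 is optimal. For asymmetric $f$ the signs carry information about $\sigma$, and Theorem 4 concerns $\eta$ itself.

## 4. APPLICATIONS

Consider the hypothesis $H:\sigma_1=\dots=\sigma_n$. The statistic of Chandler and Polonik is

$$T_n=\sup_{\alpha\in[0,1]}\sqrt{\frac{n}{\gamma(1-\gamma)}}\ \Big|\frac1n\sum_{t\le\alpha n}\mathbf 1\{\widehat\eta_t^{\,2}\ge\widehat q^{\,2}_\gamma\}-\alpha\gamma\Big|,$$

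where $\widehat q_\gamma^{\,2}$ is the upper empirical $\gamma$-quantile of the squared residuals. It depends only on their ranks. Under $H$, the ranks of $\eta^2$ form a uniform random permutation.

Assume the conditions of Theorem 2 with $s>1/2$, and use (6) with $m=m_n$. Any rank test calibrated by uniform random permutations then exceeds its nominal level by at most $C\tau_n$. Against every $\sigma$ satisfying (ii), its power is within $C\tau_n$ of the power it would have with $\boldsymbol\theta$ known. The error is $O(n^{-1/6})$ for Lipschitz coefficients and $O(n^{-3/10})$ for $s=2$.

The constant does not depend on the test. One may therefore let $\gamma$ tend to zero at any speed, maximize over $\gamma$, or scan over all time intervals or all periods, without any new limit theory for the residuals.

In the opposite direction, the loss can be total.

**Corollary 2.** *Assume (i), and suppose that $s<1/2$ or that (iv) holds. For every sequence of transformations $X$ as in (2), there are rejection regions $A_n\subset\mathbb R^n$ with the following properties. Under $H$ and (ii), $P(\eta\in A_n)=O(1/n)$. Along some sequence of parameters satisfying (ii) and (iii), $P(\eta\in A_n)\to1$ while $P(X\in A_n)\to0$.*

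## 5. PROOFS

For a scalar $\sigma$ we write $f_\sigma(x)=f(x/\sigma)/\sigma$ and $\psi_\sigma=-f_\sigma'/f_\sigma$. By (i), $|\psi_\sigma(x)|\le C(1+|x|)$. The Hellinger distance is given by $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathsf H^2\le2\,\mathrm{TV}$. Laws are denoted by $\mathcal L$.

### 5.1. Two Hellinger inequalities

Inequalities like the first one go back to Kabanov *et al.* (1986). We include a short proof. The $\sigma$-fields need not be nested, which will let us condition on future innovations.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be real random variables and $\mu_1,\dots,\mu_n$ probability measures. Let $\mathcal G_t$ be $\sigma$-fields such that $Z_1,\dots,Z_{t-1}$ are $\mathcal G_t$-measurable, and put $h_t=\mathsf H(\mathcal L(Z_t\mid\mathcal G_t),\mu_t)$. Then the total variation distance between $\mathcal L(Z)$ and $\bigotimes_t\mu_t$ is at most $6(\sum_t\mathrm Eh_t^2)^{1/2}$.*

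*Proof.* By convexity of $\mathsf H^2$ we may assume that $\mathcal G_t$ is generated by $Z_1,\dots,Z_{t-1}$. Put $x=\sum_t\mathrm Eh_t^2$. Let $(1+\xi_t)^2$, with $\xi_t\ge-1$, be the density at $Z_t$ of the absolutely continuous part of $\mu_t$ with respect to $\mathcal L(Z_t\mid\mathcal G_t)$. Then

$$\mathrm E(\xi_t\mid\mathcal G_t)=-h_t^2/2,\qquad \mathrm E(\xi_t^2\mid\mathcal G_t)\le h_t^2 .$$

Let $M_t=\prod_{j\le t}(1+\xi_j)$. For every Borel set $A$ we have $\mathrm E[M_n^2\mathbf 1\{Z\in A\}]\le(\bigotimes\mu_t)(A)$. The distance is therefore at most $\mathrm E(1-M_n^2)_+\le2\,\mathrm E(1-M_n)_+$.

Let $T$ be the first $t$ with $M_t>2$, and put $T=n$ if there is none. Then $(1-M_n)_+\le|M_T-1|$. Moreover $M_T-1=\sum_{t\le T}M_{t-1}\xi_t$, with $M_{t-1}\le2$ in each term. The martingale part of this sum has $L_2$ norm at most $2\sqrt x$, and its compensator has $L_1$ norm at most $x$. So the distance is at most $\min(1,4\sqrt x+2x)\le6\sqrt x$. □

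The second inequality says that a small shift and a small tilt of a symmetric law affect the absolute value only in second order.

**Lemma 2.** *Assume (i), let $f$ be symmetric, and let $\xi$ have density $f_\sigma$ with $\sigma\in[\sigma_*,\sigma^*]$. Let $V=a+b\xi+r(\xi)+U$, where $a,b\in\mathbb R^N$ are fixed and $U\sim\mathcal N(0,I_N)$ is independent of $\xi$. For every measurable $d:\mathbb R^N\to\mathbb R$,*

$$\mathrm E\,\mathsf H^2\big(\mathcal L(|\xi+d(V)|\mid V),\ \mathcal L(|\xi|)\big)\le C\,\mathrm E\big[d(V)^4+|b|^4+|r(\xi)|^2\big],$$

*with $C$ depending only on the quantities listed in Theorem 1.*

*Proof.* We may take $a=0$. Let $\mu=\mathcal L(|\xi|)$, $\nu=\mathcal N(0,I_N)$ and $P=\mathcal L(|\xi+d(V)|,V)$. The left-hand side equals $\mathsf H^2(P,\mu\otimes\mathcal L(V))$. Since $\mathsf H(\mathcal L(V),\nu)\le\mathsf H(P,\mu\otimes\nu)$, it is at most $4\mathsf H^2(P,\mu\otimes\nu)$.

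Replacing $d$ by $d\,\mathbf 1\{|d|\le1\}$ moves $P$ by a squared Hellinger distance of at most $2\mathrm Ed(V)^4$. So we assume $|d|\le1$. Next put $V_0=b\xi+U$. Then

$$\mathsf H^2\big(\mathcal L(\xi,V),\mathcal L(\xi,V_0)\big)=2\,\mathrm E\big(1-e^{-|r(\xi)|^2/8}\big)\le\mathrm E|r(\xi)|^2/4. \tag{8}$$

We claim that $P_0=\mathcal L(|\xi+d(V_0)|,V_0)$ satisfies

$$\mathsf H(P_0,\mu\otimes\nu)\le C\omega,\qquad\text{where }\ \omega=|b|^2+\|d^2\|_{L_2(\nu)}. \tag{9}$$

Let $\varphi=\sqrt{f_\sigma}$, and let $\chi$ be the square root of the density of $\nu$. The pair $(\xi+d(V_0),V_0)$ has a density $\pi$ with

$$\sqrt{\pi(x,v)}=\varphi(x-d(v))\ \chi\big(v-b(x-d(v))\big).$$

Taylor's formula in $L_2$ gives, for all real $y$ and $\delta$,

$$\big\|\chi(v-by)-\chi(v)(1+\tfrac12y\,b'v)\big\|_{L_2(dv)}\le C|b|^2y^2,$$

$$\big\|\varphi(x-\delta)-\varphi(x)(1+\tfrac12\delta\psi_\sigma(x))\big\|_{L_2(dx)}\le C\delta^2,$$

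$$\big\|(x-\delta)\varphi(x-\delta)-x\varphi(x)\big\|_{L_2(dx)}\le C|\delta|.$$

The first constant does not depend on $N$, because only the direction of $b$ is involved. The other two are finite because $\varphi''=(\psi_\sigma^2/4-\psi_\sigma'/2)\varphi$ and $(x\varphi)'=(1-x\psi_\sigma/2)\varphi$ belong to $L_2$.

Apply the first bound with $y=x-d(v)$, changing variables from $(x,v)$ to $(y,v)$. Then apply the other two with $\delta=d(v)$, noting that $\|(b'v)d(v)\|_{L_2(\nu)}\le C\omega$. The result is

$$\sqrt\pi=\varphi\chi\,(1+g)+e,\qquad g(x,v)=\tfrac12\big(d(v)\psi_\sigma(x)+x\,b'v\big),\qquad\|e\|_2\le C\omega .$$

Let $\bar\pi(x,v)=(\pi(x,v)+\pi(-x,v))/2$. The distance in (9) equals $\|\sqrt{\bar\pi}-\varphi\chi\|_2$. Since $\varphi$ is even and $g$ is odd in $x$, the triangle inequality in $\mathbb R^2$ yields

$$\Big|\sqrt{\bar\pi}-\varphi\chi\sqrt{1+g^2}\Big|^2\le\tfrac12\big(e(x,v)^2+e(-x,v)^2\big).$$

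The distance is thus at most $\|e\|_2+\frac12\|\varphi\chi g^2\|_2\le C\omega$, which proves (9).

It remains to express $\omega$ through the law of $V$. Since $|d|\le1$,

$$\|d^2\|_{L_2(\nu)}\le\big(\mathrm Ed(V)^4\big)^{1/2}+\mathsf H(\mathcal L(V),\nu).$$

By (8), and by (9) with $d=0$, the last term is at most $(\mathrm E|r(\xi)|^2)^{1/2}+C|b|^2$. Together with (8) and (9), this proves the lemma. □

### 5.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\mathcal G_t$ be generated by $V$ and $(\eta_j)_{j\ne t}$. Then $R_1,\dots,R_{t-1}$ are $\mathcal G_t$-measurable. Apply Lemma 1 with $Z_t=|R_t|$ and $\mu_t=\mathcal L(|\eta_t|)$. Conditionally on $(\eta_j)_{j\ne t}$, the vectors $a_t,b_t$ are fixed and $d_t$ is a function of $V$. Lemma 2 therefore bounds $\mathrm Eh_t^2$ by a constant times the $t$th summand in (5). □

*Proof of Theorem 2.* We may assume that $m$, and hence $n$, exceeds a fixed constant, since otherwise the bound is trivial.

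*Step 1: stability.* We recall a standard argument (cf. Künsch, 1995). The companion matrices allowed by (iii) lie in a compact set of matrices with spectral radius at most $\rho$. So, for some $k_0$, all their $k_0$th powers have operator norm at most $1/4$. By equicontinuity of $\Theta_s$, the product of the companion matrices at $k_0$ consecutive times has norm at most $1/2$ for large $n$. Hence, for some $\lambda\in(0,1)$,

$$\mathbf Y_t=\sum_{j=1}^tc_{t,j}\eta_j,\qquad|c_{t,j}|\le C\lambda^{t-j}, \tag{10}$$

with non-random vectors $c_{t,j}$. In particular, $\|\mathbf Y_t\|_q$ is uniformly bounded for every $q$. Below, $q\ge2$ is arbitrary and constants may depend on it.

*Step 2: decomposition.* Taylor expansion of $\boldsymbol\theta$ at $t_{k-1}/n$ gives, for $t\in B_k$,

$$\boldsymbol\theta(\tfrac tn)'\mathbf Y_{t-1}=\vartheta_k'x_t+\delta_t'\mathbf Y_{t-1},\qquad|\vartheta_k|\le C,\qquad|\delta_t|\le C(m/n)^s\le Cm^{-1/2}.$$

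Therefore $\sqrt m(\widehat\vartheta_k-\vartheta_k)=G_k^{-1}(Z_k+Q_k)$, where

$$G_k=\frac1m\Big(I+\sum_{j\in B_k}x_jx_j'\Big),\qquad Z_k=\frac1{\sqrt m}\sum_{j\in B_k}x_j\eta_j,\qquad Q_k=\frac1{\sqrt m}\Big(\sum_{j\in B_k}x_j\mathbf Y_{j-1}'\delta_j-\vartheta_k\Big).$$

Burkholder's inequality gives $\|Z_k\|_q\le C$, and the triangle inequality gives $\|Q_k\|_q\le C$.

*Step 3: influence of one innovation.* Fix $t$, and let a superscript $\circ$ mean that $\eta_t$ has been set to zero. Put $w_{k,t}=\lambda^{\operatorname{dist}(t,B_k)}$, so that $\sum_kw_{k,t}\le C$ and $\sum_tw_{k,t}^2\le Cm$.

The vector $Z_k$ contains only products $\eta_i\eta_j$ with $i<j$. Hence $Z_k=Z_k^\circ+z_{k,t}\eta_t$, where $z_{k,t}$ does not involve $\eta_t$. Summing the geometric bounds (10) gives

$$\|z_{k,t}\|_q\le\frac{Cw_{k,t}}{\sqrt m},\qquad\|G_k-G_k^\circ\|_q+\|Q_k-Q_k^\circ\|_q\le\frac{Cw_{k,t}}m. \tag{11}$$

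*Step 4: inverse moments.* For $j>p$, the vector $\mathbf Y_{j-1}$ equals a bounded unit triangular matrix applied to $(\eta_{j-1},\dots,\eta_{j-p})'$, plus an independent vector. So $\mathrm E\mathbf Y_{j-1}\mathbf Y_{j-1}'\ge cI$. The Gram matrix of $1,u,\dots,u^\ell$ on $[0,1]$ is positive definite, and therefore $\mathrm EG_k\ge cI$ for large $m$.

The $t$th increment of the martingale $\mathrm E(G_k\mid\eta_1,\dots,\eta_t)$ has $L_q$ norm at most $2\|G_k-G_k^\circ\|_q$. By (11) and Burkholder's inequality, both $G_k$ and $G_k^\circ$ are within $Cm^{-1/2}$ of $\mathrm EG_k$ in $L_{2q}$. Their smallest eigenvalues thus exceed $c/2$ outside an event of probability $O(m^{-q})$, and are always at least $1/m$. It follows that

$$\|G_k^{-1}\|_q+\|(G_k^\circ)^{-1}\|_q\le C. \tag{12}$$

*Step 5: conclusion.* Apply Theorem 1 with $\beta=(\sqrt m\,\widehat\vartheta_k)_k$ and $U=(U_k)_k$. Choose the $k$th blocks of $a_t$ and $b_t$ as

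$$a_{t,k}=\sqrt m\,\vartheta_k+(G_k^\circ)^{-1}(Z_k^\circ+Q_k^\circ),\qquad b_{t,k}=(G_k^\circ)^{-1}z_{k,t}.$$

The remainder is

$$r_{t,k}=G_k^{-1}(G_k^\circ-G_k)(G_k^\circ)^{-1}(Z_k+Q_k)+(G_k^\circ)^{-1}(Q_k-Q_k^\circ).$$

By (11), (12), Hölder's inequality and summation over $k$, we obtain $\|b_t\|_4\le Cm^{-1/2}$ and $\|r_t\|_2\le C/m$. For $t\in B_k$,

$$d_t=\widehat\eta_t-\eta_t=\delta_t'\mathbf Y_{t-1}-(m^{-1/2}V_k-\vartheta_k)'x_t .$$

This is a function of $(\eta_1,\dots,\eta_{t-1},V)$, and $\|d_t\|_4\le Cm^{-1/2}$. The sum in (5) is therefore at most $Cn/m^2$.

For the bound on $D_n$, attach independent fair signs to the $|\widehat\eta_t|$. The same operation applied to the $|\eta_t|$ reproduces the law of $\eta$. □

### 5.3. A likelihood expansion

In both lower bounds the $\sigma_t$ are drawn i.i.d. from a non-degenerate prior on $[\sigma_*,\sigma^*]$, independently of $\boldsymbol\theta$ and the errors. For any prior on $\Theta$ and any Borel set $E$ of pairs $(\sigma,x)$, conditioning on the parameters gives

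$$P\big((\sigma,\eta)\in E\big)-P\big((\sigma,X)\in E\big)\le\sup_{\boldsymbol\theta,\sigma}\mathrm{TV}(X,\eta). \tag{13}$$

Let $\bar f=\mathrm Ef_{\sigma_1}$ be the marginal density of $\eta_1$, and let $\bar\psi=-\bar f'/\bar f$. Then $\bar\psi(x)=\mathrm E(\psi_{\sigma_1}(x)\mid\eta_1=x)$. Put

$$v=\mathrm E\eta_1^2\ \mathrm E\psi_{\sigma_1}(\eta_1)^2,\qquad\bar v=\mathrm E\eta_1^2\ \mathrm E\bar\psi(\eta_1)^2 .$$

These are the Fisher informations for an AR(1) coefficient at zero, with $\sigma$ observed and unobserved respectively.

**Lemma 3.** *Assume (i). Then $\bar v<v$. Let $h_t=h_{t,N}$ be numbers with $\max_{t\le N}|h_t|=O(N^{-1/2})$ and $\sum_{t\le N}h_t^2\to c$, and put $\eta_0=0$. Then*

$$\sum_{t=1}^N\log\frac{f_{\sigma_t}(\eta_t-h_t\eta_{t-1})}{f_{\sigma_t}(\eta_t)}=\sum_{t=1}^Nh_t\eta_{t-1}\psi_{\sigma_t}(\eta_t)-\frac{cv}2+o_P(1),$$

*and both sides converge in law to $\mathcal N(-cv/2,cv)$. The same holds with $\bar f,\bar\psi,\bar v$ in place of $f_{\sigma_t},\psi_{\sigma_t},v$.*

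*Proof.* We have $v-\bar v=\mathrm E\eta_1^2\ \mathrm E\operatorname{Var}(\psi_{\sigma_1}(\eta_1)\mid\eta_1)$. Every posterior of $\sigma_1$ is equivalent to the prior. So $v=\bar v$ would force $\psi_\sigma=\psi_{\sigma'}$ for two support points $\sigma<\sigma'$. This means $\psi(x)=\lambda\psi(\lambda x)$ with $\lambda=\sigma/\sigma'<1$. Iterating gives $\psi\equiv0$, which is impossible.

The functions $\psi_\sigma'$ and

$$\bar\psi'(x)=\mathrm E(\psi'_{\sigma_1}(x)\mid\eta_1=x)-\operatorname{Var}(\psi_{\sigma_1}(x)\mid\eta_1=x)$$

are continuous and bounded by $C(1+x^2)$. Expand each logarithm to second order. By dominated convergence, the remainders sum to $o(1)$ in $L_1$. The quadratic terms converge by the law of large numbers for 1-dependent variables. Their limits follow from the identities $\mathrm E\psi'_{\sigma_1}(\eta_1)=\mathrm E\psi_{\sigma_1}(\eta_1)^2$ and $\mathrm E\bar\psi'(\eta_1)=\mathrm E\bar\psi(\eta_1)^2$. The martingale central limit theorem applies to the linear terms. □

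### 5.4. Proof of Theorem 3

We show that not knowing $\boldsymbol\theta$ lowers the log-likelihood ratio of the true $\sigma$ by an amount of order at least $n/m_n$. We then compare this loss with the standard deviation of that ratio, which is of order $\sqrt n$. The comparison is the change of measure used in converses to the channel coding theorem (Verdú and Han, 1994; Polyanskiy *et al.*, 2010).

*Step 1: the prior.* Let the $\sigma_t$ be uniform on $\{\sigma_*,\sigma^*\}$. Put $m=m_n$ and $K=\lfloor n/m\rfloor$, so that $K/\sqrt n\sim\tau_n$. Let $w\not\equiv0$ be a smooth function with compact support in $(0,1)$. With $\xi_1,\dots,\xi_K$ independent and uniform on $\{0,1\}$, set

$$\theta_1(u)=\frac{c_0}{\sqrt m}\sum_{k=1}^K\xi_k\,w\Big(\frac{nu-1}m-k+1\Big),\qquad\theta_2=\dots=\theta_p=0 .$$

Since $(n/m)^s\le\sqrt m$, this function belongs to $\Theta_s$ if $c_0>0$ is small enough.

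The coefficient vanishes at the first time point of each block $B_k=\{(k-1)m+1,\dots,km\}$, and at all $t>Km$. Consequently the collections $(\xi_k,(\sigma_t,Y_t)_{t\in B_k})$ are i.i.d. in $k$, and independent of the variables with $t>Km$.

*Step 2: the loss of information.* Write $\pi$ for marginal and conditional densities in this Bayesian model. Define

$$i(\sigma,x)=\sum_{t=1}^n\log\frac{f_{\sigma_t}(x_t)}{\bar f(x_t)},\qquad W=\log\frac{\pi(\xi\mid Y,\sigma)}{\pi(\xi\mid Y)} .$$

The map from $Y$ to $\eta$ has Jacobian one, so $\pi(Y\mid\sigma,\xi)/\pi(Y\mid\xi)=e^{i(\sigma,\eta)}$. Bayes' formula then gives

$$\log\frac{\pi(Y\mid\sigma)}{\pi(Y)}=i(\sigma,\eta)-W. \tag{14}$$

By independence of the blocks, $\mathrm Ee^{-W/2}=\alpha_n^K$, where

$$\alpha_n=\mathrm E\sum_{j=0}^1\sqrt{P(\xi_1=j\mid Y,\sigma)\,P(\xi_1=j\mid Y)}\le1 .$$

Suppose that $\alpha_n\to1$ along a subsequence. Then $P(\xi_1=1\mid Y,\sigma)-P(\xi_1=1\mid Y)\to0$ in probability along it, also conditionally on $\xi_1=0$.

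The log-odds of these two posterior probabilities are the two log-likelihood ratios of Lemma 3, with $N=m$ and $\sum h_t^2\to c_1=c_0^2\int w^2>0$. Given $\xi_1=0$, their limit laws are $\mathcal N(-c_1v/2,c_1v)$ and $\mathcal N(-c_1\bar v/2,c_1\bar v)$. These laws differ, which is a contradiction.

Hence $\alpha_n\le e^{-2c_2}$ for some $c_2>0$ and all large $n$. Markov's inequality yields

$$P(W\le2c_2K)\le e^{-c_2K}. \tag{15}$$

*Step 3: change of measure.* Let $X$ be any randomized function of $Y$. Let $\widetilde P$ be the product of the laws of $\sigma$ and of $(Y,X)$. The density of $(\sigma,Y,X)$ with respect to $\widetilde P$ is $\pi(Y\mid\sigma)/\pi(Y)$.

For each fixed $x$, the prior mean of $e^{i(\sigma,x)}$ is one. So $\widetilde P(i(\sigma,X)>a)\le e^{-a}$ for every real $a$. Split according to whether (14) exceeds $a-c_2K$, and then use (15):

$$\begin{aligned}P\big(i(\sigma,X)>a\big)&\le P\big(i(\sigma,\eta)-W>a-c_2K\big)+e^{a-c_2K}e^{-a}\\&\le P\big(i(\sigma,\eta)>a+c_2K\big)+2e^{-c_2K}.\end{aligned}$$

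With $E=\{i>a\}$, the left-hand side of (13) is therefore at least

$$P\big(a<i(\sigma,\eta)\le a+c_2K\big)-2e^{-c_2K}. \tag{16}$$

The variable $i(\sigma,\eta)$ is a sum of $n$ i.i.d. terms, each bounded in absolute value by $C(1+\eta_t^2)$. They are not constant, because $f_{\sigma_*}\ne f_{\sigma^*}$. Take $a=\mathrm E\,i(\sigma,\eta)-c_2K/2$. By the Berry–Esseen theorem, (16) is at least

$$2\Phi(cK/\sqrt n)-1-Cn^{-1/2}-2e^{-c_2K}.$$

Since $K$ grows like a power of $n$, the theorem follows. □

### 5.5. Proof of Theorem 4

Under (iv), a transformation that retains the information about $\sigma$ must leave the posterior of most $\sigma_t$ almost unchanged. It can then only translate a certain statistic $T$ of $(\sigma,x)$. Uncertainty about $\boldsymbol\theta$ inflates the variance of $T$, and no translation can undo this.

*Step 1: two statistics.* Let the $\sigma_t$ be uniform on $[\sigma_*,\sigma^*]$. Define bounded maps into $\ell^2$ by

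$$k(z)=\big(2^{-j}(z/\sigma^*)^j\big)_{j\ge1},\quad z\in[\sigma_*,\sigma^*],\qquad g(x)=\mathrm E\big(k(\sigma_1)\mid\eta_1=x\big).$$

A law on a compact interval is determined by its moments, so (iv) says that the continuous map $g$ is injective. Choose a non-constant coordinate $g_j$. Differentiation under the integral sign gives

$$g_j'(x)=-\mathrm E\big[(k_j(\sigma_1)-g_j(x))\,\psi_{\sigma_1}(x)\mid\eta_1=x\big]. \tag{17}$$

Every compact interval $I$ is the preimage under $g$ of the compact set $g(I)$. So $g$ generates the Borel $\sigma$-field, and bounded Lipschitz functions of $g(x)$ are dense in $L_2(\bar f)$. We can thus choose two such functions $a(x)$ and $b(x)$ with

$$\mathrm E[a(\eta_1)\eta_1]\ne0,\qquad\mathrm E[b(\eta_1)g_j'(\eta_1)]\ne0 .$$

Put $\zeta_t(\sigma,x)=a(x_{t-1})\,b(x_t)\,(k_j(\sigma_t)-g_j(x_t))$. By (17),

$$\mu:=\mathrm E\big[\zeta_2(\sigma,\eta)\,\eta_1\psi_{\sigma_2}(\eta_2)\big]=-\mathrm E[a(\eta_1)\eta_1]\ \mathrm E[b(\eta_1)g_j'(\eta_1)]\ne0 .$$

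Rescale $a$ so that $\mathrm E\zeta_2(\sigma,\eta)^2=1$, and set $\kappa=\mu^2/(1+\bar v)$. None of these choices depends on $J$.

Let $e=(e_1,\dots,e_J)'$ be an orthonormal basis in $L_2[0,1]$ of the polynomials of degree less than $J$. Define

$$T(\sigma,x)=\frac1{\sqrt n}\sum_{t=2}^ne(\tfrac tn)\,\zeta_t(\sigma,x),$$

$$Q(\sigma,x)=\frac1n\sum_{t=1}^n|k(\sigma_t)-g(x_t)|^2-\mathrm E|k(\sigma_1)-g(\eta_1)|^2 .$$

For $y>0$ let $E_n=\{Q\le n^{-1/3},\ |T|^2\le y\}$. We have $Q(\sigma,\eta)=O_P(n^{-1/2})$, and $T(\sigma,\eta)$ is asymptotically $\mathcal N(0,I_J)$ by the martingale central limit theorem. Hence

$$P\big((\sigma,\eta)\in E_n\big)\to P(\chi_J^2\le y). \tag{18}$$

*Step 2: local parameters.* Fix any sequence of transformations $X$. For $h\in\mathbb R^J$, let $P_h$ be the law of $(\sigma,Y,X)$ when $\theta_1(u)=n^{-1/2}h'e(u)$ and the other coefficients vanish. For fixed $h$, this parameter belongs to $\Theta_s^{(J)}$ for all large $n$.

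Under $P_0$ we have $Y=\eta$. By Lemma 3, $P_h$ is contiguous to $P_0$, and

$$\log\frac{dP_h}{dP_0}=h'(A_n+B_n)-\frac v2|h|^2+o_{P_0}(1), \tag{19}$$

where

$$A_n=\frac1{\sqrt n}\sum_te(\tfrac tn)Y_{t-1}\bar\psi(Y_t),\qquad B_n=\frac1{\sqrt n}\sum_te(\tfrac tn)Y_{t-1}(\psi_{\sigma_t}-\bar\psi)(Y_t).$$

*Step 3: $X$ can only translate $T$.* Under $P_0$ and given $(Y,X)$, the $\sigma_t$ are independent, and each has its posterior law given $Y_t$. Put

$$\Delta_n=\frac1n\sum_t|g(Y_t)-g(X_t)|^2 .$$

Expanding the squares gives

$$Q(\sigma,X)=Q(\sigma,Y)+\Delta_n+\frac2n\sum_t\big\langle k(\sigma_t)-g(Y_t),\ g(Y_t)-g(X_t)\big\rangle=\Delta_n+O_{P_0}(n^{-1/2}),$$

because the inner products are bounded, conditionally independent and conditionally centred. So $(\sigma,X)\in E_n$ implies $\Delta_n\le2n^{-1/3}$, outside an event of vanishing probability.

Let $S_n=\mathrm E_0(T(\sigma,X)\mid Y,X)$, which is a function of $(Y,X)$. Then

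$$T(\sigma,X)-T(\sigma,Y)-S_n=\frac1{\sqrt n}\sum_{t=2}^ne(\tfrac tn)\big[a(X_{t-1})b(X_t)-a(Y_{t-1})b(Y_t)\big]\big(k_j(\sigma_t)-g_j(Y_t)\big).$$

Since $a$ and $b$ are bounded Lipschitz functions of $g$, the conditional second moment of this vector is at most $C\Delta_n$. For every $\varepsilon>0$ we conclude that

$$P_h\big((\sigma,X)\in E_n\big)\le P_h\big(|T(\sigma,Y)+S_n|\le\sqrt y+\varepsilon\big)+o(1). \tag{20}$$

Here the exceptional event has vanishing probability under $P_0$, and hence under each $P_h$ by contiguity.

*Step 4: passage to the limit.* Under $P_0$ and given $(Y,X)$, the vector $(B_n,T(\sigma,Y))$ is a sum of independent centred terms. By the law of large numbers for 1-dependent variables, its conditional covariance matrix converges in probability to

$$\begin{pmatrix}v-\bar v&\mu\\\mu&1\end{pmatrix}\otimes I_J .$$

The sum of the conditional third absolute moments has expectation $O(n^{-1/2})$. So the conditional characteristic function converges in probability to that of the centred normal law with this covariance.

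Regard $S_n$ as taking values in the compact space $\mathbb R^J\cup\{\infty\}$. Every subsequence then has a further subsequence along which $(A_n,S_n,B_n,T(\sigma,Y))$ converges in law under $P_0$ to a limit $(A,S,B,T)$. In this limit $(B,T)$ has the normal law just described and is independent of $(A,S)$.

We apply Le Cam's third lemma (van der Vaart and Wellner, 1996, Theorem 3.10.7). It states that, under contiguity and joint convergence with the likelihood ratio, the limit law under $P_h$ is the limit law under $P_0$ weighted by the limiting likelihood ratio. By (19), this ratio factorizes as

$$\exp\Big(h'A-\frac{\bar v}2|h|^2\Big)\ \exp\Big(h'B-\frac{v-\bar v}2|h|^2\Big).$$

Call the weighted law $P_h^\infty$. Under it, $T\sim\mathcal N(\mu h,I_J)$ is independent of $(A,S)$. The first factor is the density of $(A,S)$ with respect to its law at $h=0$.

*Step 5: variance inflation.* Now draw $h$ from $\mathcal N(0,I_J)$. Given $(A,S)$, the vector $h$ is normal with covariance $I_J/(1+\bar v)$. Hence $T$ is conditionally normal with covariance $(1+\kappa)I_J$. Among balls of a given radius, a spherical normal law gives the largest mass to the ball centred at its mean. Therefore

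$$\int P_h^\infty\big(|T+S|\le\sqrt y+\varepsilon\big)\,\mathcal N(0,I_J)(dh)\le P\big((1+\kappa)\chi_J^2\le(\sqrt y+\varepsilon)^2\big),$$

where $|T+S|=\infty$ if $S=\infty$. Fix an $h$ for which the integrand is at most the right-hand side.

The event in the integrand is a closed set. By the portmanteau theorem and (20), along the chosen subsequence,

$$\limsup P_h\big((\sigma,X)\in E_n\big)\le P\big((1+\kappa)\chi_J^2\le(\sqrt y+\varepsilon)^2\big). \tag{21}$$

The transformations, the initial subsequence, $y$ and $\varepsilon$ were arbitrary. Thus (13), (18) and (21) give (7). With $y=(1+\kappa/2)J$, the difference in (7) tends to one as $J\to\infty$. Since $\Theta_s^{(J)}\subset\Theta_s$, it follows that $D_n(\Theta_s)\to1$. □

### 5.6. Proof of Corollary 2

Use the prior of Section 5.4 if $s<1/2$, and that of Section 5.5 otherwise. Let $2c$ be the prior variance of $\sigma_1^2$, and put

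$$F_\sigma=\Big\{x:\ \frac1n\sum_t\Big(\sigma_t^2-\frac1n\sum_j\sigma_j^2\Big)x_t^2>c\Big\}.$$

By Chebyshev's inequality, homoscedastic innovations fall in $F_\sigma$ with probability $O(1/n)$, uniformly in $\sigma$. Under the prior, $P(\eta\in F_\sigma)\to1$ by the law of large numbers.

Let $\varepsilon>0$. By (16), or by (18) and (21), every subsequence has a further subsequence along which the left-hand side of (13) exceeds $1-\varepsilon$, for suitable sets $E$ and priors on $\Theta_s$. Intersecting $E$ with $\{(\sigma,x):x\in F_\sigma\}$ lowers this difference by at most $o(1)$.

Hence there are fixed parameters $(\boldsymbol\theta,\sigma)$ for which the set $A=\{x\in F_\sigma:(\sigma,x)\in E\}$ satisfies

$$P(\eta\in A)-P(X\in A)\ge1-\varepsilon-o(1).$$

The supremum of this difference over all parameters and all Borel sets $A\subset F_\sigma$ therefore tends to one, which is the assertion. □
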